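# The Minimax Regret of Sampled Online Control for Continuous-time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of online control depends on the number of interactions with a continuous-time linear system under adversarial disturbances. For horizon $T$ and sampling distance $h$, Li et al. (2024) obtained regret $O(\sqrt T\log T+hT)$. We show that the minimax regret with $n=T/h$ interactions is

$$\Theta\big(\sqrt T+T\,h^{(1+\alpha)(1+\min\{s,q\})}\big).$$

Here $s$ is the smoothness of the disturbance, $q$ is the degree of the input between interactions, and $\alpha\in[0,1]$ is the Hölder exponent of the cost gradient. Under the assumptions of Li et al., piecewise linear inputs give regret $O(\sqrt T+h^2T)$. This lowers the number of interactions needed for $\sqrt T$ regret from $T^{3/2}$ to $T^{5/4}$, and for smooth costs the number falls to $T^{9/8}$. One randomized algorithm attains these rates without knowing $s$ or $\alpha$, and the lower bounds allow adaptive sampling. Randomization is necessary: the deterministic minimax regret is $\Theta(\sqrt T+hT)$.

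## 1 Introduction

A digital controller reads its sensors and updates its actuators finitely many times, while the plant and its disturbances evolve continuously. When this controller is compared with the best continuous feedback law in hindsight, it loses for two reasons. It does not know which law is best, and it cannot react between samples.

The first loss is well understood in discrete time [1, 11, 15]. Li, Dong, Chang, Wang and Zhang [12] bounded both losses in continuous time, for known dynamics, convex costs and bounded Lipschitz disturbances. Their discretization error is $O(hT)$, so their $O(\sqrt T\log T)$ regret takes order $T^{3/2}$ interactions. They give no lower bound, which leaves the following question open:

*How many interactions does a controller need in order to compete with continuous linear feedback under adversarial disturbances?*

We answer it up to constant factors. The table specializes our results to the disturbances of [12], with $h=T/n$.

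| | Input between interactions | Costs | Regret | Interactions needed for the leading term |
|---|---|---|---|---|
| [12] | constant | convex | $O(\sqrt T\log T+hT)$ | $T^{3/2}$ used |
| This work | constant | convex | $\Theta(\sqrt T+hT)$ | $\Theta(T^{3/2})$ |
| This work | linear, or arbitrary | convex | $\Theta(\sqrt T+h^2T)$ | $\Theta(T^{5/4})$ |
| This work | constant | convex, smooth | $\Theta(\sqrt T+h^2T)$ | $\Theta(T^{5/4})$ |
| This work | linear, or arbitrary | convex, smooth | $\Theta(\sqrt T+h^4T)$ | $\Theta(T^{9/8})$ |

The main tools are a causal state predictor and a polynomial hold whose errors have almost zero mean at every instant. A smooth cost then feels these errors only at second order. Our upper bound also drops the assumption that costs vary continuously in time, and it covers disturbances that are merely bounded.

## 2 Related Works

**Online Control.** Cohen et al. [7] introduced strongly stable policies. Agarwal et al. [1] competed with them under adversarial disturbances, using disturbance-action policies and online convex optimization (OCO) with memory [2]. Kumar, Dean and Kleinberg [11] removed the logarithmic factors by weighting the policy class geometrically, an idea that we borrow. Xu [15] improved the dependence on the stability margin and treated general policy classes. These results are in discrete time, where the learner observes the state as often as the benchmark does.

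**Online Continuous Control.** The closest work is [12]. We keep its benchmark and its separation of slow learning from fast feedback. Basei et al. [3] and Zhou, Li and Zhang [16] study unknown systems with Brownian noise and quadratic costs. The latter obtain $O(\sqrt T)$ regret using $O(T)$ observations for identification. Their input is a continuous state feedback, so the loss from not reacting between samples does not arise.

**Sampled-data Control and Randomized Discretization.** Convergence of sampled linear-quadratic control and the choice of sampling times are studied in [4, 5], for a fixed known cost. Our predictor adapts multilevel Monte Carlo [8], in the single-term form of Rhee and Glynn [13], to causal extrapolation. Evaluation at random times is a known remedy for time-irregular differential equations [10]. Our policy class is a cascade of first-order filters, as in Laguerre models [14], and we expand the benchmark in it by uniformization [9]. A different compression of disturbance-action policies appears in [6].

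## 3 Problem Setting

### 3.1 Continuous-time Linear Systems

The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ obey

$$\dot x_t=Ax_t+Bu_t+w_t,\qquad x_0=0,$$

with $A,B$ known. Write $z_t=(x_t,u_t)$. An algorithm $\mathcal A$ pays $J_T(\mathcal A)=\int_0^Tc_t(z_t)\,dt$, where $T\ge2$ is an integer. The disturbance and the costs are fixed before play. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.2 Controllers with Finitely Many Interactions

An *$(n,q)$-controller* interacts with the system at most $n$ times, starting at time $0$. At an interaction time $\tau$ it observes $x_\tau$ and the function $c_\tau$. It then chooses, possibly at random, the next interaction time and the input to apply until then. This input must be a polynomial in $t$ of degree at most $q$. For $q=\infty$, it may be any bounded measurable function. The algorithm of [12] is deterministic and has $q=0$.

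### 3.3 Assumptions

Fix $s\ge0$ and $\alpha\in[0,1]$, and let $r=\lceil s\rceil$.

**Assumption 1.** We have $\|A\|\le\kappa_A$ and $\|B\|\le\kappa_B$. The disturbance is measurable with $\|w_t\|\le W$. If $s>0$, its derivatives up to order $r-1$ are also bounded by $W$, and

$$\|w^{(r-1)}_t-w^{(r-1)}_{t'}\|\le W|t-t'|^{s+1-r}.$$

**Assumption 2.** Each $c_t$ is convex. For all $D\ge1$ and $\|z\|,\|z'\|\le D$:

- (a) $|c_t(z)|\le\beta D^2$, $\ \|\nabla c_t(z)\|\le GD$, and $\|\nabla c_t(z)-\nabla c_t(z')\|\le2GD\|z-z'\|^\alpha$;
- (b) $|c_t(z)-c_{t'}(z)|\le L|t-t'|D^2$.

Here $\nabla c_t$ is a subgradient, and both $c_t(z)$ and $\nabla c_t(z)$ are measurable in $(t,z)$.

For $\alpha=0$, the last condition of (a) follows from the gradient bound. The setting of [12] is therefore $s=1$, $\alpha=0$. That paper leaves the range of $D$ implicit, and we read it as $D\ge1$.

### 3.4 Strongly Stable Policy

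**Definition 1** ([12]). Let $F_K=A-BK$. A gain $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and, for every small enough $\epsilon>0$, some matrix $P$ with $\|P\|,\|P^{-1}\|\le\kappa$ satisfies $\|P^{-1}(I+\epsilon F_K)P\|\le1-\epsilon\gamma$.

Let $\mathcal K$ be the set of these gains. One gain $K_0\in\mathcal K$ is known, and we write $F=F_{K_0}$.

### 3.5 Regret Formulation

Let $z^K_t=(x_t^K,u_t^K)$ be the trajectory of the continuous feedback $u_t=-Kx_t$, and let $J_T(K)$ be its cost. Define

$$\mathrm{Regret}(\mathcal A)=J_T(\mathcal A)-\inf_{K\in\mathcal K}J_T(K),\qquad \mathcal R(T,n)=\inf_{\mathcal A}\sup_{w,c}\mathbb E\,\mathrm{Regret}(\mathcal A).$$

The infimum is over $(n,q)$-controllers, and the supremum is over instances satisfying Assumptions 1 and 2. An undefined expectation counts as $+\infty$. Restricting to deterministic controllers defines $\mathcal R^{\rm det}(T,n)$.

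The positive constants $C,c_0$, and those hidden in $O$ and $\Theta$, may depend on the system and on $\kappa,\gamma,W,G,L,\beta,s,q,\alpha$. They never depend on $T$, $n$ or $h$.

## 4 Algorithm Design

The algorithm predicts the state between samples, computes a command from the prediction, and rounds that command to a piecewise polynomial. Once per unit of time it updates its policy by a gradient step.

Fix a finite $q$ and an integer $m\ge2$, and put $h=1/m$ and $t_k=kh$. We call $[t_k,t_{k+1})$ a *cell* and $[i,i+1)$ a *block*. Set

$$\nu=\kappa^2(\kappa_A+\kappa\kappa_B),\quad \lambda=\frac{2\nu^2}{\gamma},\quad \varrho=\Big(1-\frac\gamma\lambda\Big)^{1/4},\quad H=\Big\lceil\frac{\log T}{\log(1/\varrho)}\Big\rceil .$$

**Definition 2** (Policy class). The features $\phi=(\phi^0,\dots,\phi^{H-1})$ start at zero and satisfy

$$\dot\phi^0=-\lambda\phi^0+w,\qquad\dot\phi^i=\lambda(\varrho\phi^{i-1}-\phi^i)\quad(1\le i<H).$$

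We abbreviate this as $\dot\phi=\Lambda\phi+Ew$. The policies are $u_t=-K_0x_t+M\phi_t$, with $M$ in

$$\mathcal M=\big\{M\in\mathbb R^{d_u\times Hd_x}:\ \|M\|_F\le2\kappa^3\sqrt{d_u}/(1-\varrho)\big\}.$$

Let

$$\bar A_M=\begin{pmatrix}F&BM\\0&\Lambda\end{pmatrix},\qquad\bar E=\begin{pmatrix}I\\E\end{pmatrix},\qquad\bar C_M=\begin{pmatrix}I&0\\-K_0&M\end{pmatrix}.$$

The *ideal trajectory* of the policy $M$ is

$$z_t(M)=\bar C_MX_t(M),\qquad X_t(M)=\int_0^te^{\bar A_M(t-\tau)}\bar Ew_\tau\,d\tau.\tag{1}$$

The controller does not observe $w$, so it cannot compute (1). For cell $k$, it works instead with the local signal

$$y_t=\int_{t_k}^te^{A(t_k-\tau)}w_\tau\,d\tau=e^{A(t_k-t)}x_t-x_{t_k}-\int_{t_k}^te^{A(t_k-\tau)}Bu_\tau\,d\tau,\qquad t\in[t_k-qh,t_{k+1}].$$

The first expression shows that $y$ does not depend on the inputs. The second shows that $y_t$ is known once $x_t$ and $x_{t_k}$ have been read.

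Let $h_j=2^{-j}h$. On each interval $[b,b+h_j)$ with $b\in h_j\mathbb Z$, let $\mathsf P_jy$ be the polynomial of degree at most $q$ that interpolates $y$ at the nodes $b,b-h_j,\dots,b-qh_j$.

**Definition 3** (Multilevel predictor). In the cells $k\le q$, set $\hat y=0$. In each later cell, draw a level $j\in\{1,\dots,\lceil\log_2m\rceil\}$ with probability $\pi_j\propto2^{-j/2}$. Then draw $\mathcal I$ uniformly among the $2^j$ dyadic subintervals of the cell of length $h_j$, and set

$$\hat y_t=(\mathsf P_0y)_t+\frac{2^j}{\pi_j}\,\mathbf 1_{\mathcal I}(t)\,(\mathsf P_jy-\mathsf P_{j-1}y)_t.\tag{2}$$

The predicted state and the estimated cumulative disturbance are

$$\hat x_t=e^{A(t-t_k)}(x_{t_k}+\hat y_t)+\int_{t_k}^te^{A(t-\tau)}Bu_\tau\,d\tau,\qquad V_t=\hat x_t-\int_0^t(A\hat x_\tau+Bu_\tau)\,d\tau.\tag{3}$$

The endpoints of $\mathcal I$ cut the cell into at most three *pieces*. A cell with $k\le q$ is a single piece. On each piece, $\hat y$ is a polynomial that is known when the piece begins.

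**Definition 4** (Estimated trajectory). Replacing $w_\tau\,d\tau$ by $dV_\tau$ in (1), define

$$\hat X_t(M)=(\hat x_t(M),\hat\phi_t)=\int_{(0,t]}e^{\bar A_M(t-\tau)}\bar E\,dV_\tau,\qquad\hat z_t(M)=\bar C_M\hat X_t(M).$$

These are Stieltjes integrals, since $V$ is right-continuous and piecewise smooth. The component $\hat\phi$ does not depend on $M$.

**Definition 5** (Command and randomized hold). In cell $k$, with current policy $M$, let $\tilde X=(\tilde x,\hat\phi)$ solve

$$d\tilde X=\bar A_M\tilde X\,dt+\bar E\,dV,\qquad \tilde X_{t_k}=(\hat x_{t_k},\hat\phi_{t_k}).$$

The *command* is $v_t=-K_0\tilde x_t+M\hat\phi_t$. On each piece $[b,b+\ell)$, draw a uniform *knot* $\tau$ and apply

$$u_t=\sum_{i=0}^qv_b^{(i)}\frac{(t-b)^i}{i!}+\ell\,v^{(q+1)}_\tau\,\frac{(t-\tau)^q}{q!}\,\mathbf 1_{t\ge\tau},\tag{4}$$

where derivatives at $b$ are taken from the right.

Inside a cell we have $dV_t=e^{A(t-t_k)}d\hat y_t$. Hence $v$ is smooth on each piece and known when the piece begins, so (4) is causal.

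> **Algorithm 1** Online control with a multilevel predictor
>
> **Input:** $T,m,q,K_0$ and the system constants. Set $\eta=T^{-1/2}$ and $M_0=0$.
>
> 1. Draw in advance the level, subinterval and knots of every cell, independently across cells. Independently, draw a uniform time $\zeta_i$ in every block.
> 2. For $i=0,\dots,T-1$:
>    - In each cell of block $i$, read the state at the nodes required by (2), and apply (4) with policy $M_i$.
>    - Observe $c_{\zeta_i}$ and define $g_i(M)=c_{\zeta_i}(\hat z_{\zeta_i}(M))$.
>    - Set $M_{i+1}=\Pi_{\mathcal M}(M_i-\eta\nabla g_i(M_i))$.

A node may lie in an earlier cell. This causes no difficulty, because the schedule is drawn in advance. An interaction made only to take a reading reissues the current polynomial.

Each cell accounts for its left endpoint, $2q+2$ further nodes, the right endpoint of $\mathcal I$, three knots and at most one $\zeta_i$. Algorithm 1 therefore uses at most $(2q+8)T/h$ interactions.

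## 5 Main Result

Throughout, let

$$p=(1+\alpha)\big(1+\min\{s,q\}\big).$$

**Theorem 1** (Upper bound). *Let $q<\infty$, and suppose Assumptions 1 and 2(a) hold. There is $h_0>0$, depending only on the system, $\kappa$, $\gamma$ and $q$, such that for $h\le h_0$ Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}\le C\big(\sqrt T+Th^p\big).$$

*For each $\delta\in(0,1)$, its regret is at most $C(\sqrt{T\log(2/\delta)}+Th^p)$ with probability at least $1-\delta$.*

The second term is unavoidable on every nontrivial system. For the first term we use the system

$$A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad\kappa\ge1,\quad\gamma\le\tfrac14.\tag{5}$$

**Theorem 2** (Lower bound). *Let $q\le\infty$ and $n\ge T$.*

- *(a) For every system such that $\mathcal K$ contains a nonzero gain, $\mathcal R(T,n)\ge c_0T(T/n)^p$.*
- *(b) For the system (5), $\mathcal R(T,n)\ge c_0\sqrt T$.*

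To combine the two theorems, take $m=\lfloor n/((2q+8)T)\rfloor$, using degree $\lceil s\rceil$ in place of $q$ when $q=\infty$. For $n\ge CT$ we obtain

$$\mathcal R(T,n)=\Theta\Big(\sqrt T+T\,(T/n)^{p}\Big),$$

with the upper bound valid on every system and equality of orders on (5). In the worst case, $\Theta(T^{1+1/(2p)})$ interactions are thus necessary and sufficient for $O(\sqrt T)$ regret.

**Theorem 3** (Deterministic controllers). *For all $s,q,\alpha$ and $n\ge CT$, every system satisfies $\mathcal R^{\rm det}(T,n)\le C(\sqrt T+T^2/n)$. The system (5) satisfies $\mathcal R^{\rm det}(T,n)\ge c_0(\sqrt T+T^2/n)$.*

Under the assumptions of [12], improving the term $hT$ therefore requires both randomization and a hold of positive degree.

**Challenge and Proof Sketch.** The signal $y$ has smoothness $s+1$. For $q\ge s$, extrapolation predicts the state to within $O(h^{s+1})$, and this order cannot be improved. To make the excess *cost* smaller than that, we must cancel its first-order term. The difficulty is that an adversary can align the cost gradient with any predictable error.

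The correction in (2) prevents this alignment. Its expectation telescopes to an extrapolation on a mesh of size at most $h^2$, although it uses only $O(1)$ readings per cell. The bias falls to $O(h^{2s+2})$, while the choice of $\pi_j$ keeps the root-mean-square error at $O(h^{s+1})$. The hold (4) is exactly unbiased, because it samples the integral remainder in Taylor's formula.

A second difficulty is that the learned policy depends on past errors, and those errors persist in the state. The gradient is therefore correlated with the error it multiplies. We pair each error with the policy in force when the error was created. Since the policy moves slowly, this costs $O(\eta^\alpha h^{s+1})=O(\eta+h^p)$ per unit time.

For Theorem 2(a), we either hide small bumps of random sign between interactions, or ask the input to track a sinusoid. For Theorem 2(b), the usual random-sign argument needs care, because a cost that is continuous in time reveals its sign early. We construct costs whose integral over a block depends only on the state at the start of that block.

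## 6 Conclusion, Limitations and Future Directions

We have determined the minimax regret of sampled online control as a function of the horizon and the number of interactions. The degree of the hold and the smoothness of the disturbance enter only through their minimum. Smoothness of the cost multiplies the resulting exponent by up to two.

The work is theoretical, and it assumes known dynamics, exact readings and an oblivious adversary. We have not optimized the dependence on dimension or stability margin. Also, $h$ describes only the average spacing of interactions, which in Algorithm 1 come in bursts. For $\alpha=0$, a uniform grid and one random cost query per block suffice (Appendix H). For smooth costs, the optimal rate under a minimum spacing or under measurement noise remains open.

## References

1. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
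2. O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
3. M. Basei, X. Guo, A. Hu, Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. JMLR, 2022.
4. E. Bini, G. Buttazzo. The optimal sampling pattern for linear control systems. IEEE Trans. Automatic Control, 2014.
5. L. Bourdin, E. Trélat. Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory. Automatica, 2017.
6. A. Brahmbhatt, G. Buzaglo, S. Druchyna, E. Hazan. A new approach to controlling linear dynamical systems. Preprint, 2025.
7. A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar. Online linear quadratic control. ICML, 2018.
8. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
9. A. Jensen. Markoff chains as an aid in the study of Markoff processes. Skandinavisk Aktuarietidskrift, 1953.
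10. R. Kruse, Y. Wu. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. arXiv:1701.03444, 2017.
11. R. Kumar, S. Dean, R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
12. J. Li, J. Dong, C. Chang, B. Wang, J. Zhang. Online control with adversarial disturbance for continuous-time linear systems. NeurIPS, 2024. arXiv:2306.01952.
13. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
14. B. Wahlberg. System identification using Laguerre models. IEEE Trans. Automatic Control, 1991.
15. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
16. H. Zhou, J. Li, J. Zhang. Finite sample analyses for continuous-time linear systems: system identification and online control. arXiv:2509.22741, 2025.
17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

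---

# Appendix

If $s>q$, Assumption 1 also holds with $q$ in place of $s$. In Appendices A–F we therefore assume $s\le q$, so that $r\le q$ and $p=(1+\alpha)(1+s)$. No constant depends on $H$.

Write $M_t=M_{\lfloor t\rfloor}$. Let $\mathcal F_i$ be generated by the random draws belonging to blocks $0,\dots,i-1$. A reading taken for a later cell affects nothing before that cell. Hence $M_i$, and the inputs and predictions on $[0,i)$, are $\mathcal F_i$-measurable.

A *fluctuation* is a sum $Z=\sum_{i=0}^{T-1}Z_i$ in which $Z_i$ is $\mathcal F_{i+1}$-measurable, $|Z_i|\le C$ and $\mathbb E[Z_i\mid\mathcal F_i]=0$. The sum or difference of two fluctuations is again a fluctuation.

## A Proof of Theorem 1

Fix $K\in\mathcal K$ whose cost is within $1$ of the infimum, and let $M^*$ be given by Lemma 8. Both are deterministic. Then $\mathrm{Regret}\le1+R_1+R_2+R_3+R_4$, where

$$\begin{aligned}
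R_1&=\int_0^T\big[c_t(z_t)-c_t(\hat z_t(M_t))\big]dt,&R_2&=\int_0^T\big[c_t(\hat z_t(M_t))-c_t(\hat z_t(M^*))\big]dt,\\
R_3&=\int_0^T\big[c_t(\hat z_t(M^*))-c_t(z_t(M^*))\big]dt,&R_4&=\int_0^T\big[c_t(z_t(M^*))-c_t(z^K_t)\big]dt.
\end{aligned}$$

Lemma 6 bounds the learning error $R_2$. Lemma 7 bounds the sampling errors $R_1$ and $R_3$. Lemma 8 bounds the approximation error $R_4$. Together they give, on every run,

$$\mathrm{Regret}\le C(\sqrt T+Th^p)+Z$$

for a fluctuation $Z$. Since $\mathbb EZ=0$, the first claim follows. By the Azuma–Hoeffding inequality, $Z\le C\sqrt{T\log(1/\delta)}$ with probability at least $1-\delta$, which gives the second. ∎

## B Key Lemmas

Define the prediction error and the input error by

$$e_t=\hat x_t-x_t,\qquad\xi_t=u_t+K_0\hat x_t-M_t\hat\phi_t.$$

We bound both by one envelope $\theta$, which is constant on each piece. Put $\theta_t=1$ in the cells $k\le q$, and $\theta_t=h^{s+1}(1+2^{j/2}\mathbf 1_{\mathcal I}(t))$ in the others.

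Since $2^j\le2/h$ and $h\le1/2$, we have $h^{s+1}\le\theta_t\le2$. In a cell with $k>q$, the interval $\mathcal I$ occupies a fraction $2^{-j}$, so the average of $\theta^2$ over the cell is at most $4h^{2s+2}$. By Jensen's inequality, every run satisfies

$$\int_{\rm cell}\theta_t\,dt\le2h\inf_{\rm cell}\theta,\qquad\int_0^T\theta_t^{1+\alpha}dt\le q+1+4Th^p.\tag{6}$$

The first lemma shows that the predictor is accurate and has much smaller bias than error.

**Lemma 4.** *The error $e_t$ depends only on $w$ and on the pair $(j,\mathcal I)$ of its own cell. Moreover:*

- *(i) $\|e_t\|\le C\theta_t$;*
- *(ii) $\int_0^T\|\mathbb Ee_t\|\,dt\le C(1+Th^p)$;*
- *(iii) on a piece of length $\ell$, $\ \ell^{q+1}\|\hat y^{(i)}_t\|\le C\theta_t$ for all $i\ge1$.*

The second shows that the closed loop is stable and the hold is unbiased.

**Lemma 5.** *For $h\le h_0$ and $M\in\mathcal M$, the vectors $z_t$, $z_t(M)$, $\hat z_t(M)$ and $\hat\phi_t$ have norm at most $C$ on every run. Also $\|\xi_t\|\le C\theta_t$ and $\mathbb E[\xi_t\mid\mathcal F_{\lfloor t\rfloor}]=0$.*

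The remaining three bound the terms of the regret.

**Lemma 6.** *We have $\|M_t-M_\tau\|_F\le C\eta(1+|t-\tau|)$, and $R_2\le C\sqrt T+Z$ for a fluctuation $Z$.*

**Lemma 7.** *We have $R_1+R_3\le C(\sqrt T+Th^p)+Z$ for a fluctuation $Z$.*

**Lemma 8.** *For each $K\in\mathcal K$ there is $M^*\in\mathcal M$ with $\sup_t\|z_t(M^*)-z_t^K\|\le C/T$. Consequently $R_4\le C$.*

## C The evolution of the state

We begin with decay estimates that are uniform in $K$, $M$ and $H$. Let $\Psi_M(t)=\bar C_Me^{\bar A_Mt}\bar E$.

**Lemma 9.** *For $K\in\mathcal K$,*

$$\|e^{F_Kt}\|\le\kappa^2e^{-\gamma t},\qquad\|(I+F_K/\lambda)^i\|\le\kappa^2\varrho^{2i}.$$

*There is $\mu>0$ such that $\|e^{\bar A_Mt}\|\le Ce^{-\mu t}$ for $M\in\mathcal M$. The matrices $\Psi_M(t)$ and $\dot\Psi_M(t)$ are affine in $M$. On $\mathcal M$, their norms and their Lipschitz constants in $M$ are at most $Ce^{-\mu t}$.*

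*Proof.* Take one pair $(\epsilon,P)$ from Definition 1 and let $N=P^{-1}F_KP$. Then $\|N\|\le\nu$. The bound $\|I+\epsilon N\|\le1-\epsilon\gamma$ gives $a^\top Na\le-\gamma\|a\|^2$ for every vector $a$. In particular $\gamma\le\nu$, so $\varrho^4\in[1/2,1)$. It also follows that $\|e^{Nt}\|\le e^{-\gamma t}$ and

$$\|I+N/\lambda\|^2\le1-2\gamma/\lambda+\nu^2/\lambda^2\le\varrho^4.$$

Conjugating by $P$ proves the first two bounds.

Next, $\Lambda=\lambda(\varrho S-I)$, where the block shift $S$ has norm at most $1$. Thus $\|\Lambda\|\le2\lambda$ and $\|e^{\Lambda t}\|\le e^{-\lambda(1-\varrho)t}$. With $U_M(t)=\int_0^te^{F(t-\tau)}BMe^{\Lambda\tau}d\tau$, we have

$$e^{\bar A_Mt}=\begin{pmatrix}e^{Ft}&U_M(t)\\0&e^{\Lambda t}\end{pmatrix},\qquad\bar C_Me^{\bar A_Mt}=\begin{pmatrix}e^{Ft}&U_M(t)\\-K_0e^{Ft}&Me^{\Lambda t}-K_0U_M(t)\end{pmatrix}.$$

This gives affinity, and decay with $\mu=\frac12\min\{\gamma,\lambda(1-\varrho)\}$. The derivative decays too, because $\|\bar A_M\|\le C$. Finally, an affine map bounded by $b$ on a ball of radius $R$ is $(b/R)$-Lipschitz. ∎

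*Proof of Lemma 4.* By (3), $e_t=e^{A(t-t_k)}(\hat y_t-y_t)$, which gives the statement on dependence. In the cells $k\le q$ we have $\hat y=0$ and $\|e_t\|\le Ch$. These cells satisfy (i) and (iii), and they contribute at most $C$ to (ii).

Now let $k>q$. We have $\dot y_t=e^{A(t_k-t)}w_t$ on an interval of bounded length. By Assumption 1, the derivatives of $y$ up to order $r$ are bounded by $C$, and $y^{(r)}$ is Hölder of order $s+1-r$ with constant $C$. The degree-$r$ Taylor polynomial of $y$ at any point $b$ therefore has error at most $C|t-b|^{s+1}$.

The operator $\mathsf P_j$ reproduces this polynomial. Its Lagrange weights on $[b,b+h_j)$ are bounded in terms of $q$ alone. Hence

$$\|(\mathsf P_jy-y)_t\|\le Ch_j^{s+1}\qquad(j\ge0).\tag{7}$$

Since $\pi_j\ge2^{-j/2}/3$, the correction in (2) has norm at most $C2^{3j/2}h_j^{s+1}\le C2^{j/2}h^{s+1}$. This proves (i).

Given $j$, a fixed time $t$ in the cell lies in $\mathcal I$ with probability $2^{-j}$. The expectation of (2) thus telescopes to $(\mathsf P_{\lceil\log_2m\rceil}y)_t$. This level has mesh at most $h^2$. By (7), $\|\mathbb Ee_t\|\le Ch^{2s+2}\le Ch^p$, which proves (ii).

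Let $\bar y$ be the degree-$r$ Taylor polynomial of $y$ at $t_k$. On a piece, $\hat y-\bar y$ is a polynomial of degree at most $q$ bounded by $C\theta_t$. Rescaling the piece to $[0,1]$ and using equivalence of norms on polynomials gives $\|(\hat y-\bar y)^{(i)}\|\le C\ell^{-i}\theta_t$ for $i\le q$. Higher derivatives vanish. The derivatives of $\bar y$ are bounded, and $\ell^{q+1}\le h^{s+1}\le\theta_t$. This proves (iii). ∎

*Proof of Lemma 5.* We write $C'$ for constants that depend only on the system, $\kappa$, $\gamma$ and $q$.

**Estimated trajectories.** By (3),

$$V_t=\int_0^tw_\tau\,d\tau+e_t-\int_0^tAe_\tau\,d\tau,\qquad e_0=0.$$

Integration by parts gives

$$\hat X_t(M)-X_t(M)=\bar Ee_t+\int_0^te^{\bar A_M(t-\tau)}(\bar A_M\bar E-\bar EA)e_\tau\,d\tau.$$

By Lemmas 4 and 9, both $X_t(M)$ and $\hat X_t(M)$ are bounded. Hence so are $z_t(M)$, $\hat z_t(M)$ and $\hat\phi_t$. Multiplying by $\bar C_M$, we also obtain

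$$\hat z_t(M)=z_t(M)+\Psi_M(0)e_t+\int_0^t\big[\dot\Psi_M(t-\tau)-\Psi_M(t-\tau)A\big]e_\tau\,d\tau.\tag{8}$$

**The hold.** Consider cell $k$, with current policy $M$. The difference $\tilde X-\hat X(M)$ solves the homogeneous equation with matrix $\bar A_M$. Therefore $\|\tilde X_t\|\le C+C'\|\hat x_{t_k}\|$. Inside a piece,

$$\dot{\tilde X}_t=\bar A_M\tilde X_t+\bar Ee^{A(t-t_k)}\dot{\hat y}_t.$$

Differentiating $q$ times and substituting the equation into itself gives

$$\|v^{(q+1)}_t\|\le C'\|\tilde X_t\|+C\max_{i\ge1}\|\hat y_t^{(i)}\|.$$

By Taylor's formula, $v_t$ equals the sum in (4) plus

$$\int_b^{b+\ell}v_\tau^{(q+1)}\frac{(t-\tau)^q}{q!}\mathbf 1_{t\ge\tau}\,d\tau.$$

Thus the mean of $u_t$ over the knot is $v_t$. Using Lemma 4(iii) and $\ell^{q+1}\le\theta_t$, we also get

$$\|u_t-v_t\|\le2\ell^{q+1}\sup_{\rm piece}\|v^{(q+1)}\|\le C\theta_t+C'h^{q+1}\|\hat x_{t_k}\|.$$

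In the cell, $\hat x$ and $\tilde x$ start at the same point and satisfy $d\hat x=(A\hat x+Bu)dt+dV$ and $d\tilde x=(A\tilde x+Bv)dt+dV$. Since $\xi=u-v+K_0(\hat x-\tilde x)$,

$$\xi_t=(u-v)_t+K_0\int_{t_k}^te^{A(t-\tau)}B(u-v)_\tau\,d\tau.$$

The command in a cell does not depend on the knots of that cell. So $\xi_t$ has mean zero given all other draws, and hence given $\mathcal F_{\lfloor t\rfloor}$. By the first part of (6),

$$\|\xi_t\|\le C\theta_t+C'h^{q+1}\|\hat x_{t_k}\|.\tag{9}$$

**Stability.** The definition of $\xi$ gives $d\hat x=(F\hat x+BM_t\hat\phi+B\xi)dt+dV$. Subtracting the equation of $\hat x(M)$ yields, for every $M$,

$$\hat x_t-\hat x_t(M)=\int_0^te^{F(t-\tau)}B\big[(M_\tau-M)\hat\phi_\tau+\xi_\tau\big]d\tau.\tag{10}$$

The quantity $\bar S=\sup_{t<T}\|\hat x_t\|$ is finite, because there are finitely many pieces. Taking $M=0$ in (10) and applying (9) gives $\bar S\le C+C'h\bar S$. Choose $h_0\le1/2$ with $C'h_0\le1/2$. Then $\bar S\le C$, and (9) becomes $\|\xi_t\|\le C\theta_t$. Finally, $x_t=\hat x_t-e_t$ and $u_t=-K_0\hat x_t+M_t\hat\phi_t+\xi_t$ are bounded. ∎

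## D Proof of Lemma 6

The map $M\mapsto\hat z_t(M)$ is affine and bounded on the ball $\mathcal M$, so its linear part is bounded. Hence $g_i$ is convex and $\|\nabla g_i(M_i)\|_F\le C$. Projection is nonexpansive, so $\|M_{i+1}-M_i\|_F\le C\eta$. This proves the first claim.

As in the standard analysis of online gradient descent [17],

$$\|M_{i+1}-M^*\|_F^2\le\|M_i-M^*\|_F^2-2\eta\big(g_i(M_i)-g_i(M^*)\big)+C\eta^2.$$

Summing over $i$ gives $\sum_i[g_i(M_i)-g_i(M^*)]\le C/\eta+C\eta T\le C\sqrt T$. Define

$$Z_i=\int_i^{i+1}\big[c_t(\hat z_t(M_i))-c_t(\hat z_t(M^*))\big]dt-\big[g_i(M_i)-g_i(M^*)\big].$$

This variable is bounded and $\mathcal F_{i+1}$-measurable. The time $\zeta_i$ is uniform, and it is independent of $\mathcal F_i$ and of the draws that determine $\hat z$. Thus $\mathbb E[Z_i\mid\mathcal F_i]=0$, and $R_2\le C\sqrt T+\sum_iZ_i$. ∎

## E Proof of Lemma 7

Let $\varepsilon_t=(e_t,\xi_t)$. By Lemmas 4 and 5 and by (6),

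$$\|\varepsilon_t\|\le C,\qquad\int_0^T\|\varepsilon_t\|^{1+\alpha}dt\le C(1+Th^p),\qquad\mathbb E[\varepsilon_t\mid\mathcal F_{\lfloor t\rfloor}]=\bar\varepsilon_t:=(\mathbb Ee_t,0).\tag{11}$$

We first prove a perturbation bound that covers all the terms we need.

**Lemma 10.** *Let $N_t$ be either the path $M_t$ or the constant path $M^*$. Let $\Gamma_0(M)$ and $\Gamma(M,t)$ be deterministic matrices whose norms and Lipschitz constants on $\mathcal M$ are at most $C$ and $Ce^{-\mu t}$, respectively. Put*

$$\Delta_t=\Gamma_0(N_t)\varepsilon_t+\int_0^t\Gamma(N_t,t-\tau)\varepsilon_\tau\,d\tau.$$

*Then there is a fluctuation $Z$ such that*

$$\Big|\int_0^T\big[c_t(z_t(N_t)+\Delta_t)-c_t(z_t(N_t))\big]dt-Z\Big|\le C(\sqrt T+Th^p).$$

*Proof.* Let $a_t(M)=\nabla c_t(z_t(M))$. This function is deterministic and bounded, and it is $\alpha$-Hölder in $M$ uniformly in $t$. All points involved lie in a ball of radius $C$, on which convexity gives

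$$0\le c_t(z+\Delta)-c_t(z)-\langle\nabla c_t(z),\Delta\rangle\le\langle\nabla c_t(z+\Delta)-\nabla c_t(z),\Delta\rangle\le C\|\Delta\|^{1+\alpha}.$$

Young's convolution inequality gives $\int_0^T\|\Delta_t\|^{1+\alpha}dt\le C\int_0^T\|\varepsilon_t\|^{1+\alpha}dt$. By (11), it remains only to treat the linear term

$$\int_0^T\langle a_t(N_t),\Gamma_0(N_t)\varepsilon_t\rangle\,dt+\int_0^T\!\!\int_0^t\langle a_t(N_t),\Gamma(N_t,t-\tau)\varepsilon_\tau\rangle\,d\tau\,dt.$$

In the double integral, replace both occurrences of $N_t$ by $N_\tau$. Since $\mathcal M$ is bounded, Lemma 6 shows that the integrand changes by at most

$$Ce^{-\mu(t-\tau)}\|N_t-N_\tau\|_F^\alpha\|\varepsilon_\tau\|\le Ce^{-\mu(t-\tau)}(1+t-\tau)\,\eta^\alpha\|\varepsilon_\tau\|.$$

We have $\eta^\alpha\|\varepsilon_\tau\|\le\eta^{1+\alpha}+\|\varepsilon_\tau\|^{1+\alpha}$ and $\eta\le1$. The total change is therefore at most $C(\eta T+1+Th^p)$.

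After this replacement, the linear term equals $\int_0^T\langle\omega_\tau(N_\tau),\varepsilon_\tau\rangle\,d\tau$, where

$$\omega_\tau(M)=\Gamma_0(M)^\top a_\tau(M)+\int_\tau^T\Gamma(M,t-\tau)^\top a_t(M)\,dt.$$

The function $\omega$ is bounded, and it is deterministic because the adversary is oblivious. Thus $\omega_\tau(N_\tau)$ is $\mathcal F_{\lfloor\tau\rfloor}$-measurable. By (11), the variables

$$Z_i=\int_i^{i+1}\langle\omega_\tau(N_\tau),\varepsilon_\tau-\bar\varepsilon_\tau\rangle\,d\tau$$

form a fluctuation. What remains is at most $C\int_0^T\|\bar\varepsilon_\tau\|d\tau\le C(1+Th^p)$ in absolute value, by Lemma 4(ii). ∎

*Proof of Lemma 7.* By (8) and Lemma 9, the difference $\hat z_t(N_t)-z_t(N_t)$ has the form $\Delta_t$ of Lemma 10. Taking $N_t=M^*$ bounds $R_3$.

For $R_1$, apply (10) with $M=M_t$. By Lemma 6, the part containing $M_\tau-M_t$ is $O(\eta)$. Hence

$$z_t=\hat z_t(M_t)+\begin{pmatrix}-e_t\\\xi_t\end{pmatrix}+\begin{pmatrix}I\\-K_0\end{pmatrix}\int_0^te^{F(t-\tau)}B\xi_\tau\,d\tau+O(\eta).\tag{12}$$

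Dropping the last term changes the total cost by at most $C\eta T$. Once it is dropped, both $z_t-z_t(M_t)$ and $\hat z_t(M_t)-z_t(M_t)$ have the form $\Delta_t$ with $N_t=M_t$. Apply Lemma 10 to each and subtract. ∎

## F Proof of Lemma 8

Let $Q=I+F_K/\lambda$, and define

$$N=\big[\,I,\ Q/\varrho,\ \dots,\ (Q/\varrho)^{H-1}\big],\qquad M^*=(K_0-K)N.$$

Lemma 9 gives $\|(Q/\varrho)^i\|\le\kappa^2\varrho^i$. Thus $\|M^*\|\le2\kappa^3/(1-\varrho)$, and $M^*\in\mathcal M$. By Definition 2,

$$\frac d{dt}N\phi=w-\lambda N\phi+\lambda Q\sum_{i=0}^{H-2}(Q/\varrho)^i\phi^i=F_KN\phi+w-\lambda\varrho\,(Q/\varrho)^H\phi^{H-1}.$$

The last term has norm at most $C\varrho^H\le C/T$. Since $\dot x^K=F_Kx^K+w$, Lemma 9 gives $\|N\phi_t-x_t^K\|\le C/T$.

Let $\delta_t$ be the state component of $z_t(M^*)-z^K_t$. It satisfies

$$\dot\delta=F\delta+B(K_0-K)(N\phi-x^K),\qquad\delta_0=0,$$

so $\|\delta_t\|\le C/T$. The input component is $-K_0\delta_t+(K_0-K)(N\phi_t-x_t^K)$, which obeys the same bound. The costs are Lipschitz on bounded sets, so $R_4\le C$. ∎

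## G Proof of Theorem 2

In each construction we fix the controller's random seed. We then bound its average regret over a finite family of instances that does not depend on the seed. Averaging over the seed gives the theorem. The constant $a>0$ is chosen small enough for Assumptions 1 and 2 to hold, independently of $T$ and $n$.

For part (a), fix a nonzero $K\in\mathcal K$ and unit vectors $\mathbf v,\mathbf v'$ with $\langle\mathbf v',K\mathbf v\rangle=\|K\|$. Divide $[0,T]$ into $N=32n$ intervals of length $\epsilon=T/N\le1/32$. We prove one bound with exponent $(1+\alpha)(s+1)$ and one with exponent $(1+\alpha)(q+1)$. In both, the costs are nonnegative and $J_T(K)=0$, so the regret is at least the controller's cost.

**Part (a): the limit imposed by the disturbance.** Use the time-invariant cost

$$c(x,u)=a|\langle\mathbf v',u+Kx\rangle|^{1+\alpha}.$$

Let $b$ be a nonzero smooth function with compact support in $(0,1)$. For independent uniform signs $\sigma_i$, put

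$$Y_t=a\epsilon^{s+1}\sum_{i=0}^{N-1}\sigma_i\,b(t/\epsilon-i)\,\mathbf v,\qquad w=\dot Y-AY.$$

Then $\|w^{(l)}\|\le Ca\epsilon^{s-l}$ for $0\le l\le r$. If $s>0$, it follows that

$$\|w_t^{(r-1)}-w_{t'}^{(r-1)}\|\le Ca\min\{\epsilon^{s+1-r},\epsilon^{s-r}|t-t'|\}\le Ca|t-t'|^{s+1-r}.$$

So Assumption 1 holds. The state is $x_t=Y_t+\int_0^te^{A(t-\tau)}Bu_\tau\,d\tau$.

Fix $\sigma_0,\dots,\sigma_{i-1}$ and compare the two runs with $\sigma_i=\pm1$. They agree up to time $i\epsilon$. Suppose neither has an interaction in $(i\epsilon,(i+1)\epsilon)$. Then they apply the same input there, and for a common function $f$,

$$\langle\mathbf v',u_t+Kx_t\rangle=f_t\pm a\|K\|\epsilon^{s+1}b(t/\epsilon-i).$$

By convexity, $\frac12(|f+g|^{1+\alpha}+|f-g|^{1+\alpha})\ge|g|^{1+\alpha}$. One of the two runs therefore pays at least $c_0\epsilon^{1+(1+\alpha)(s+1)}$ on this interval.

So with probability at least $1/2$, each interval either contains an interaction in its interior or incurs this cost. At most $n$ intervals contain an interaction. The expected number of costly intervals is thus at least $N/2-n\ge N/4$, and the expected cost is at least $c_0T\epsilon^{(1+\alpha)(s+1)}$.

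**Part (a): the limit imposed by the hold.** Let $q<\infty$. Put

$$Y_t=a\sin(2\pi t)\mathbf v,\qquad w=\dot Y-F_KY,\qquad c_t(x,u)=a\big|\langle\mathbf v',u\rangle+a\|K\|\sin(2\pi t)\big|^{1+\alpha}.$$

Then $x^K=Y$ and $J_T(K)=0$. Let $f_t=\langle\mathbf v',u_t\rangle+a\|K\|\sin(2\pi t)$ along the controller's run.

The function $|\sin(2\pi t+(q+1)\pi/2)|$ is at least $1/2$ on a set of measure $2T/3$. Since $2\pi\epsilon\le1/4$, it is at least $1/4$ throughout at least $2N/3$ of the intervals. At least $2N/3-n\ge N/2$ of these have no interaction in their interior. On such an interval, $u$ is a polynomial of degree at most $q$, so $|f^{(q+1)}|\ge c_0$.

Set $\epsilon'=\epsilon/(q+2)$. For $t$ among the first $\epsilon'$ time units of this interval, the mean value theorem for finite differences gives

$$\Big|\sum_{l=0}^{q+1}(-1)^l\binom{q+1}{l}f_{t+l\epsilon'}\Big|\ge c_0\epsilon^{q+1}.$$

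Integrating over these $t$ shows that $\int|f|\ge c_0\epsilon^{q+2}$ on the interval. By Jensen's inequality, the cost there is at least $c_0\epsilon^{1+(1+\alpha)(q+1)}$. The total cost is at least $c_0T\epsilon^{(1+\alpha)(q+1)}$, which completes part (a).

When $\alpha=0$, both costs can be made differentiable. Replacing $|f|$ by $(f^2+\iota^2)^{1/2}$ changes the bounds by $O(\iota T)$, and $\iota>0$ is arbitrary.

**Part (b).** Consider (5), with unit coordinate vectors $\mathbf e_1,\mathbf e_2$. For the gains $0$ and $K'=(0,1)$, the symmetric part of the closed-loop matrix is at most $-\frac12I$. Both gains therefore lie in $\mathcal K$, with $P=I$.

Take $w\equiv W\mathbf e_2$. The second coordinates of the two trajectories are $W(1-e^{-t})$ and $W(1-e^{-2t})/2$. Their first coordinates therefore differ by

$$\delta_t=\frac W2\int_0^te^{-\tau}\big(1-e^{-(t-\tau)}\big)^2d\tau,$$

which is positive and increasing for $t>0$.

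Let $\chi$ be smooth on $[0,1]$, equal to $1$ near $0$ and equal to $0$ near $1$. Put $\psi_\tau=\chi(\tau)e^{-A^\top\tau}\mathbf e_1$, and define the linear functions

$$f_\tau(x,u)=-\dot\psi_\tau^\top x-\psi_\tau^\top(Ax+Bu)=-\dot\chi(\tau)\,\mathbf e_1^\top e^{-A\tau}x-\chi(\tau)\,\mathbf e_1^\top e^{-A\tau}Bu.$$

Because $\mathbf e_1^\top B=0$, we have $f_0=f_1=0$. For independent uniform signs $\sigma_i$, let $c_t=a\sigma_if_{t-i}$ on block $i$. These costs are Lipschitz in time, and they satisfy Assumption 2 for every $\alpha$.

Along any trajectory, $\frac d{d\tau}(\psi_\tau^\top x_{i+\tau})=-f_\tau(z_{i+\tau})+\psi_\tau^\top w$. The cost of block $i$ is therefore

$$a\sigma_i\Big(\mathbf e_1^\top x_i+\int_0^1\psi_\tau^\top w\,d\tau\Big),$$

whatever input is used during the block. The state at time $i$ is independent of $\sigma_i$. So the controller and both gains all have expected cost zero. By Khintchine's inequality,

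$$\mathbb E\,\mathrm{Regret}\ge-\mathbb E\min\{J_T(0),J_T(K')\}=\frac a2\,\mathbb E\Big|\sum_{i=1}^{T-1}\sigma_i\delta_i\Big|\ge\frac{a\delta_1}{2\sqrt2}\sqrt{T-1}.\qquad∎$$

## H Proof of Theorem 3

**Upper bound.** First consider Algorithm 1 with the correction in (2) and the knot term in (4) removed, so that every cell is one piece. Assume $s\le q$ as before. The norm bounds of Lemmas 4 and 5 hold with the same proofs, now with $\theta_t=h^{s+1}$ for $k>q$. By (8), (12) and the Lipschitz bound on the costs,

$$R_1+R_3\le C(\sqrt T+Th^{s+1}).$$

Lemmas 6 and 8 are unchanged. This variant therefore attains the rate of Theorem 1 for $\alpha=0$, and its only randomness is in the times $\zeta_i$.

Now run this variant with degree $0$ and analyze it with $s=0$, which is allowed for all $s$ and $q$. Then $\hat y=0$ in every cell, and $\|e_t\|\le Ch$. Replace $g_i$ by

$$g_i(M)=h\sum_{t_k\in[i,i+1)}c_{t_k}(\hat z_{t_k}(M)).$$

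The resulting controller is deterministic and makes $T/h$ interactions.

By (1), $z_t(M)$ is $C$-Lipschitz in $t$. By (8), $\|\hat z_t(M)-z_t(M)\|\le Ch$. Together with Assumption 2(b), this shows that $g_i(M)$ is within $Ch$ of $\int_i^{i+1}c_t(\hat z_t(M))\,dt$, uniformly on $\mathcal M$. The gradient descent bound of Appendix D then gives $R_2\le C(\sqrt T+hT)$. The bound on the movement of $M_t$ is unchanged, and so are the bounds on $R_1$, $R_3$ and $R_4$. Taking $m=\lfloor n/T\rfloor$ proves the claim.

**Lower bound.** The term $\sqrt T$ follows from Theorem 2(b). For the other term, run a deterministic controller on (5) with $w\equiv W\mathbf e_2$ and zero costs. Let $u$ be its input and $\mathcal T$ its set of interaction times. Put $b(t)=\min\{1,\mathrm{dist}(t,\mathcal T)\}$, and for $K\in\{0,K'\}$ define

$$c_t^K(x,u)=a\,b(t)\,|u-u_t^K|^2.$$

These costs satisfy Assumption 2, and they vanish identically at the times in $\mathcal T$. The controller's run is therefore the same under both, while the gain $K$ pays zero under $c^K$.

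We have $u_t^0=0$, and $|u_t^{K'}|\ge c_0$ for $t\ge1$. The two regrets thus sum to at least

$$\frac a2\int_0^Tb(t)\,|u_t^0-u_t^{K'}|^2dt\ge c_0\int_1^Tb(t)\,dt.$$

The set on which $b<T/(8n)$ has measure at most $T/4$, and $[1,T]$ has length at least $T/2$. The last integral is therefore at least $T^2/(32n)$. ∎
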